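# A Concentration Criterion for Exact Self-Supervised Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Matching (DM) asks for a Lipschitz, augmentation-invariant encoder whose output follows a prescribed reference law. We determine when such an encoder exists, up to a logarithmic factor, for arbitrary data and arbitrary augmentations. If a $k$-dimensional reference can be matched, then every sub-population of mass $u$ admits a scalar invariant Lipschitz feature with standard deviation at least of order $u^{1/k}$. Our main theorem is a converse: standard deviation $u^{1/k}$ times a power of $\log(e/u)$ suffices to match a connected reference exactly. The theorem holds on every compact metric space, and its constants depend only on the reference. Without the logarithm it is false for $k\ge2$. A population theorem extends the criterion to references with several separated parts. As an application, we find the optimal DM loss under a Lipschitz budget, up to logarithms, in a content–style model.

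# 1 Introduction

In most applications annotations are scarce and raw observations are plentiful. Self-supervised transfer learning therefore pretrains an encoder without labels, asking that two augmented views of an observation receive nearly the same representation. A constant encoder meets this request, so something more must be required. Jiao et al. (2025) require the representation to follow a reference distribution chosen in advance, and call the method Distribution Matching (DM). The same principle underlies LeJEPA (Balestriero and LeCun, 2025) and flow-based matching (Jiao et al., 2026).

DM places three demands on one map: it must be Lipschitz, invariant, and have the prescribed law. Their compatibility is a premise of the theory. To obtain a vanishing optimal loss, Jiao et al. (2025, Assumption 5) assume that a certain optimal transport map is Lipschitz, and point out that such regularity is a difficult problem. Known theorems of this kind need smooth or nearly log-concave densities, which image data need not have. Invariance adds a second difficulty. An invariant encoder lives on the space obtained by gluing positive views together, and this space may be far from Euclidean.

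One obstruction is easy to see. Under a $k$-dimensional reference, a sub-population of mass $u$ must occupy a region of width about $u^{1/k}$. Matching is therefore impossible if every invariant Lipschitz function is more concentrated than that on some sub-population. This test involves one scalar feature and one sub-population at a time. An encoder, in contrast, must separate all sub-populations at once and fill the reference with exactly the right density. **Can an encoder fail to exist for any reason other than concentration?** For connected references, and up to a logarithmic factor, we prove that it cannot.

## 1.1 Contributions

- We introduce the spread profile of a distribution and prove that it governs exact Lipschitz transport onto a $k$-dimensional reference (Theorem 1). The source is any probability measure on any compact metric space. No density, convexity or doubling property is assumed, and no constant depends on an ambient dimension.
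- We deduce necessary conditions and sufficient conditions for the DM loss to vanish, which differ only by a logarithmic factor (Theorem 2). They also cover approximate invariance.
- In a content–style model, we find the optimal DM loss as a function of the Lipschitz budget, including the case where the reference has too many dimensions to be matched invariantly (Theorem 3).

## 1.2 Related works

Caffarelli (2000), Kim and Milman (2012), Fathi et al. (2024) and Gwozdz (2026) construct Lipschitz transport maps in equal dimensions under convexity or smoothness assumptions. Hölder densities are treated by Dacorogna and Moser (1990). Burago and Kleiner (1998) and McMullen (1998) show that a merely continuous density need not be the Jacobian of a bi-Lipschitz map, and Dymond et al. (2018) extend this to non-injective maps. In unequal dimensions, generic projections of a Euclidean measure of dimension above $2k$ have continuous densities (Peres and Schlag, 2000), but these densities are not prescribed.

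The closest earlier result is due to Keleti et al. (2014): a compact metric space of Hausdorff dimension above $k$ has a Lipschitz map *onto* $[0,1]^k$. That map is built on a small subset and does not control the image of a given measure. For measures, no dimension condition suffices (Section 4.1). A discrete relative is the bound on the bandwidth of a graph by its local density, up to logarithms of the number of vertices (Feige, 2000). Our question concerns the Lipschitz order of Gromov (1999). The profile applies the spread constant of Alon et al. (1998) to all sub-populations, in the spirit of the separation profile of Benjamini et al. (2012).

In self-supervised learning, Klindt et al. (2026) and Nicollier et al. (2026) study identifiability when the reference agrees with the latent law. Xu (2026) gives finite models in which Gaussian regularization forces an encoder to retain augmentation noise. Theorem 3 quantifies a related effect for Lipschitz encoders.

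# 2 Methodology

We write $f_\sharp\mu$ for the push-forward of $\mu$ and $\mathcal W$ for the Mallows (1-Wasserstein) distance with Euclidean cost. For finite measures of equal mass, $\mathcal W_\infty\le t$ means that some coupling moves no point farther than $t$. The relation $A\lesssim B$ means $A\le CB$, and the constants $c,C$ may change from line to line. Balls are closed.

## 2.1 Distribution Matching

Let $(\mathbf x_1,\mathbf x_2)$ be two independently augmented views of one observation, with values in $[0,1]^d$. Let $\Pi$ be the support of their joint law. Let $\mathbb P_{\mathcal A}$ be the law of one view and $\mathcal X$ its support. For an encoder $f:\mathcal X\to\mathbb R^{d^*}$, put $\mathbb P_f=f_\sharp\mathbb P_{\mathcal A}$. Given $\lambda>0$, the DM loss is
$$
\mathcal L(f)=\mathcal L_{\rm align}(f)+\lambda\,\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}),\qquad \mathcal L_{\rm align}(f)=\mathbb E\|f(\mathbf x_1)-f(\mathbf x_2)\|_2^2 .
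$$

**Definition 1** (Regular law). Let $k\ge1$. A probability measure is *$k$-regular* if it lives on $[0,1]^k$, a $k$-sphere, or a closed cap of a $k$-sphere, and its density with respect to $k$-dimensional volume there lies between two positive constants.

We take $k=d^*-1$ and
$$
\mathbb P_{\mathcal R}=\sum_{i=1}^{K'}\alpha_i\nu_i,\qquad \alpha_i>0,
$$
where the $\nu_i$ are $k$-regular laws on disjoint caps of a sphere in $\mathbb R^{d^*}$. When $K'=1$, the whole sphere is allowed. The uniform caps in Section 3.1 of Jiao et al. (2025) are a special case.

## 2.2 Spread Profile

**Definition 2** (Spread profile). Let $\mu$ be a Borel probability measure on a compact metric space $(X,\varrho)$. For $u\in(0,1]$, define
$$
S(u)=\inf_{Q:\ uQ\le\mu}\ \sup_{g}\ \sqrt{\operatorname{Var}_Q(g)},
$$
where $Q$ ranges over probability measures and $g:X\to\mathbb R$ over 1-Lipschitz functions.

A measure $Q$ with $uQ\le\mu$ represents a sub-population of mass $u$. The feature $g$ may depend on $Q$. Thus $S(u)$ is small precisely when some sub-population looks almost like a single point to every Lipschitz feature.

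## 2.3 Augmentation Metric

Let $L>0$ and $\varepsilon\ge0$. A scalar or vector function $f$ on $\mathcal X$ is *$(L,\varepsilon)$-stable* if it is $L$-Lipschitz and $\|f(x)-f(x')\|_2\le\varepsilon$ for all $(x,x')\in\Pi$. Such a function has $\mathcal L_{\rm align}(f)\le\varepsilon^2$. By continuity, an $L$-Lipschitz function is $(L,0)$-stable exactly when its alignment loss is zero. Define
$$
\varrho_{L,\varepsilon}(x,y)=\sup\{|g(x)-g(y)|:\ g:\mathcal X\to\mathbb R\text{ is }(L,\varepsilon)\text{-stable}\}.
$$
This pseudometric is at most $L\|x-y\|_2$, and at most $\varepsilon$ on $\Pi$. Hence its 1-Lipschitz maps are exactly the $(L,\varepsilon)$-stable ones. Identifying points at distance zero gives a compact metric space. We write $S_{L,\varepsilon}$ for the spread profile of $\mathbb P_{\mathcal A}$ on this space.

# 3 Theoretical Guarantee

## 3.1 Transport Theorem

Put
$$
\phi(u)=u^{1/k}\log^{p}(e/u),\qquad p=8k+48,\qquad \phi(0)=0 .
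$$

**Theorem 1.** *For every $k$-regular law $\nu$ there are $c,C>0$, depending only on $\nu$, with the following property. Let $\mu$ be any Borel probability measure on any compact metric space $X$, with spread profile $S$.*

*(a) If $S(u)\ge\phi(u)$ for all $u\in(0,1]$, then there is a $C$-Lipschitz map $f:X\to\operatorname{supp}\nu$ with $f_\sharp\mu=\nu$. If the hypothesis holds only on $[u_0,1]$, there is a $C$-Lipschitz map into $\operatorname{supp}\nu$ with $\mathcal W_\infty(f_\sharp\mu,\nu)\le C\phi(u_0)$.*

*(b) If some 1-Lipschitz map satisfies $\mathcal W_\infty(f_\sharp\mu,\nu)\le\delta$, then $S(u)\ge cu^{1/k}-\delta$ for all $u\in(0,1]$.*

The proof is in Section B. Let $L^*$ be the infimum of the Lipschitz constants of maps that push $\mu$ to $\nu$, with $L^*=\infty$ if there are none. Rescaling the metric in Theorem 1 gives
$$
c\,\sup_{0<u\le1}\frac{u^{1/k}}{S(u)}\ \le\ L^*\ \le\ C\,\sup_{0<u\le1}\frac{u^{1/k}\log^p(e/u)}{S(u)} . \tag{1}
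$$
Both bounds hold for each individual $\mu$.

The logarithm cannot be deleted when $k\ge2$. By Theorem 4.1 and Lemma 2.4 of Dymond et al. (2018), there is a positive continuous probability density on $[0,1]^k$ that no Lipschitz map pushes to the uniform law on that cube. Its profile satisfies $S(u)\gtrsim u^{1/k}$, by part (b) applied to the identity map.

The proof of part (a) first turns scalar features into covers of $X$ by sets of small mass. It then builds the map through successive corrections. At each stage the map is constant on small pieces that carry most of the mass, and these pieces can be steered freely. The remaining mass cannot be steered, so we scatter it at random to keep its density low. The steered pieces then fill the part of $\nu$ that the scattered mass leaves empty. The Lipschitz constants of the corrections are summable.

## 3.2 Population Theorem

A reference with several parts imposes one more condition, because a Lipschitz map cannot send nearby points to different parts.

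**Definition 3.** The data *split at level $(L,\varepsilon)$* if $\mathcal X$ has a partition $\mathcal X_1,\dots,\mathcal X_{K'}$ with $\mathbb P_{\mathcal A}(\mathcal X_i)=\alpha_i$ and $\varrho_{L,\varepsilon}(\mathcal X_i,\mathcal X_j)\ge1$ for $i\ne j$.

This condition holds automatically when $K'=1$.

**Theorem 2.** *There is a constant $C$, depending only on $\mathbb P_{\mathcal R}$, such that the following holds for every $d$, every data distribution, every augmentation scheme, and all $L>0$, $\varepsilon\ge0$.*

*(a) If the data split at level $(L,\varepsilon)$ and $S_{L,\varepsilon}\ge\phi$ on $(0,1]$, then some $(CL,C\varepsilon)$-stable encoder has $\mathbb P_f=\mathbb P_{\mathcal R}$.*

*(b) If some $(L,\varepsilon)$-stable encoder has $\mathbb P_f=\mathbb P_{\mathcal R}$, then the data split at level $(CL,C\varepsilon)$ and $S_{CL,C\varepsilon}(u)\ge u^{1/k}$ on $(0,1]$.*

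*Unless $\mathbb P_{\mathcal R}$ is supported on the whole sphere, the encoder in (a) extends to a sphere-valued $CL$-Lipschitz map on $[0,1]^d$.*

The proof is in Section C. With $\varepsilon=0$, part (a) gives a Lipschitz encoder of zero loss, which is the purpose of Assumption 5 in Jiao et al. (2025). Part (b) shows that the hypotheses are nearly necessary. It also shows that zero loss is a property of the data and the augmentations together.

The sampling rule (6) of that paper makes each reference part a Lipschitz image of the uniform law on a sphere. The proof of part (a) therefore applies to that rule as well.

# 4 Examples

## 4.1 Dimension and Concentration

Suppose that $\mu$ has compact support in $\mathbb R^d$ and gives every ball of radius $t$ mass at most $At^s$. If $uQ\le\mu$, then $Q$ puts at least half its mass outside the ball of radius $(u/2A)^{1/s}$ about its mean. Some coordinate then has variance at least $(u/2A)^{2/s}/(2d)$, so
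$$
S(u)\ge(2d)^{-1/2}(u/2A)^{1/s}. \tag{2}
$$
By (1), such a measure has an exact Lipschitz map onto every $k$-regular law as soon as $s>k$, however irregular or singular it is.

Outside Euclidean space, bounds on the mass of balls are not enough. Give $X=\prod_{j\ge1}\{0,1\}^{N_j}$ the uniform measure and the metric $\sum_j2^{-j}H_j$, where $H_j$ is normalized Hamming distance in block $j$. Take $N_1=1$ and $N_{j+1}=u_j^{-2j}$, where $u_j=2^{-(N_1+\dots+N_j)}$. By Hoeffding's inequality, balls of radius $2^{-j-2}$ have mass at most $e^{-N_j/8}$. Their mass is thus $O(t^s)$ in the radius $t$, for every $s$.

Now fix the first $j$ blocks. On this sub-population, the Efron–Stein inequality bounds the variance of every 1-Lipschitz function by $1/N_{j+1}$. Hence $S(u_j)\le u_j^{\,j}$, and no regular law of any dimension can be matched.

## 4.2 Content and Style

We use an independent version of the content–style model of von Kügelgen et al. (2021). A view is a pair $(\mathbf c,\mathbf s)\in[0,1]^m\times[0,1]^{d-m}$, where $1\le m<d$. Content $\mathbf c$ and style $\mathbf s$ are independent, with densities between two positive constants. Two views share their content and have independent styles. Let $\mathcal L^*(L)$ be the infimum of $\mathcal L(f)$ over sphere-valued $L$-Lipschitz encoders.

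**Theorem 3.** *Let $k\ne m$ and define*
$$
\Psi(L)=\mathbb 1\{k>m\}\,L^{-\frac{2m}{k-m}}+\mathbb 1\{k>d\}\,L^{-\frac{d}{k-d}}+\mathbb 1\{K'\ge2\}\,L^{-1}.
$$
*For all sufficiently large $L$,*
$$
\Psi(L)\lesssim\mathcal L^*(L)\lesssim\Psi(L)\log^CL ,
$$
*with constants depending on the model, the reference and $\lambda$.*

The proof is in Section D. The first term is the cost of filling the extra reference dimensions with style. The second appears when content and style together have too few dimensions. The third is the cost of crossing the gaps between reference parts.

When $K'=1$ and $k>m$, the proof also shows that exactly invariant encoders have loss $\gtrsim L^{-m/(k-m)}$. For large $L$, optimal encoders must therefore depend on style. When $K'\ge2$ and $k\le d$, the order of the optimal loss is unchanged up to $k=3m$ and worsens beyond it.

# 5 Outlook

Three questions remain. First, the correct gauge in Theorem 1 lies between $u^{1/k}$ and $\phi(u)$, and our exponent $p$ is not optimized. Second, the constant in (1) is free of the data dimension but grows quickly with $k$, and a polynomial bound would be valuable. Third, our results concern existence. They do not say whether training finds these encoders, or which encoders of zero loss transfer best.

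# A Notation List

| Symbol | Description | Reference |
|---|---|---|
| $S$, $S_{L,\varepsilon}$ | spread profiles | Sections 2.2, 2.3 |
| $\phi$, $p$ | gauge and its logarithmic exponent | Section 3.1 |
| $\Omega$, $b$, $B$ | target cube and density bounds | Section B.1 |
| $\mathcal G(t)$ | grid cells of side $t$ | Section B.1 |
| $v_j$, $\Sigma(\tau)$ | carving functions and boundary layer | Lemma 2 |
| $c_0$, $\theta_*$ | small constants | Sections B.4, B.5 |
| $\delta_n$, $r_n$, $w_n$ | resolution, radius and mass at stage $n$ | Section B.5 |

# B Transport Theorem

Several ingredients are borrowed. Lemma 1 combines the tail argument of Gromov and Milman (1983) with recursive cutting as in Kannan et al. (2004). Lemma 2 is a form of random ball carving (Gupta et al., 2003). Lemma 3 is a local, discrete version of an estimate of García Trillos and Slepčev (2015). Nested plateaus appear in Kaufman (1979).

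## B.1 Necessity and Reduction to the Cube

*Proof of Theorem 1(b).* Let $uQ\le\mu$. A ball of radius $t$ has $f_\sharp Q$-mass at most $C(t+\delta)^k/u$. This is at most $1/2$ for $t=cu^{1/k}-\delta$, which we may assume is positive. Centering the ball at $\mathbb E_Qf$ gives $\mathbb E_Q\|f-\mathbb E_Qf\|_2^2\ge t^2/2$. One of the at most $k+1$ coordinates of $f$ therefore has standard deviation at least $t/\sqrt{2k+2}$. Decreasing $c$ gives the claim. $\square$

For part (a), put $\Omega=[0,1]^k$. There is a Lipschitz map $T:\Omega\to\operatorname{supp}\nu$ such that $T_\sharp\mathrm{Leb}$ is regular with the same support as $\nu$. For a cap, take a bi-Lipschitz parametrization. For a sphere, map one half of $\Omega$ onto a hemisphere by a bi-Lipschitz map sending its boundary to the equator, and extend by reflection.

The measure $\nu_0$ with density $(d\nu/dT_\sharp\mathrm{Leb})\circ T$ is regular on $\Omega$, and $T_\sharp\nu_0=\nu$. We may therefore assume that $\nu$ lives on $\Omega$ and has density in $[b,B]$, with $b>0$.

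For the rest of Section B, $\mathbb R^k$ carries the sup norm and constants depend only on $k,b,B$. If $1/t$ is an integer, $\mathcal G(t)$ is the partition of $\Omega$ into half-open grid cubes of side $t$, called cells. The top faces of $\Omega$ are assigned to the adjoining cells.

We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables in $[0,w]$, with $\mathbb EY\le y$, then for $0<z\le y$,
$$
\mathbb P(|Y-\mathbb EY|>z)\le2\exp\{-z^2/(3wy)\}. \tag{3}
$$

## B.2 Covers by Light Sets

**Lemma 1.** *Let $0<w\le1/2$ and $M=\lceil\log_2(1/w)\rceil$, and assume $S(w)>0$. Then $X$ has a finite cover by Borel sets of mass at most $w$ such that each point lies in at most $M+1$ members, and each ball of radius $S(w)/(25M)$ lies in some member.*

*Proof.* Put $\eta=1/(2M)$ and $h=S(w)/(6M)$.

*One cut.* Let $\mu(E)>w$, and let $Q$ be $\mu$ conditioned on $E$. Choose a 1-Lipschitz $g$ with $Q$-median zero and $\operatorname{Var}_Q(g)>\frac23S(w)^2$. Write $T_j=\mu(E\cap\{g>jh\})$. After possibly replacing $g$ by $-g$, some integer $j\ge0$ satisfies
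$$
T_{j+1}>0,\qquad T_j-T_{j+1}\le\eta T_{j+1}.
$$
Otherwise $Q(|g|>jh)\le(1+\eta)^{-j}$ for all $j$, which gives the contradiction
$$
\mathbb E_Qg^2\le h^2\sum_{j\ge0}(2j+1)(1+\eta)^{-j}\le6h^2/\eta^2=\tfrac23S(w)^2 .
$$

Cut $E$ into a small side $E^+=E\cap\{g>(j+\frac12)h\}$ and a large side $E\setminus E^+$. Call $E\cap\{jh<g\le(j+1)h\}$ the strip of the cut. Then:

- $\mu(E^+)\le\mu(E)/2$, and the strip has mass at most $\eta\mu(E^+)$;
- two points on opposite sides at distance less than $h/2$ both lie in the strip;
- some point of the small side has distance at least $h/2$ from the large side.

*One partition.* Starting from any Borel set $E$, keep cutting every piece of mass above $w$. A branch of this recursion passes to the small side at most $M$ times. An infinite run of passages to the large side would produce an infinite $h/2$-separated sequence, contradicting compactness. By König's lemma, the recursion ends in a finite partition of $E$.

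Each point belongs to at most $M$ small sides. Hence the union $Z(E)$ of all strips has mass at most $\eta M\mu(E)=\mu(E)/2$. If a subset of $E$ has diameter less than $h/2$ and meets two pieces, each of its points is separated from another of its points by some cut. It is therefore contained in $Z(E)$.

*The cover.* Put $E_0=X$ and $E_{i+1}=Z(E_i)$, and take all pieces of the partitions of $E_0,\dots,E_M$. The set $E_M$ has mass at most $w$, so it is a single piece. By induction on $i$, every set of diameter less than $h/2=S(w)/(12M)$ lies in one of these pieces. $\square$

## B.3 Random Carving

**Lemma 2.** *Let $P_1,\dots,P_J$ be Borel sets of mass at most $w<1$. Assume that each point lies in at most $\kappa$ of them and that each ball of radius $r$ lies in one of them. There are random 1-Lipschitz functions $v_1,\dots,v_J$ with the following properties.*

*(i) The sets $\{v_j>0\}$ are disjoint, and $\{v_j>0\}\subseteq P_j$.*

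*(ii) Put $\Sigma(\tau)=\{\max_jv_j<\tau\}$. For $0<\tau\le r/3$ and every Borel set $A$, the mass $\mu(A\cap\Sigma(\tau))$ is bounded by a sum of independent variables in $[0,w]$ whose mean is at most $6\kappa(\tau/r)\mu(A)$.*

*Proof.* Let $e_j(x)=\varrho(x,X\setminus P_j)$, so that $\max_je_j\ge r$. Draw $t_j$ independently and uniformly from $[r/3,2r/3]$, and set
$$
v_j=\min\{e_j-t_j,\ t_1-e_1,\ \dots,\ t_{j-1}-e_{j-1}\}.
$$
Property (i) is immediate.

For $x\in\Sigma(\tau)$, let $j$ be the first index with $e_j(x)>t_j$. Then $0\le v_j(x)<\tau$, so $|e_i(x)-t_i|<\tau$ for some $i$. Thus
$$
\mu(A\cap\Sigma(\tau))\le\sum_i\mu\big(A\cap\{|e_i-t_i|<\tau\}\big).
$$
The $i$-th set depends only on $t_i$ and is contained in $P_i$. It contains a given point with probability at most $6\tau/r$. This proves (ii). $\square$

## B.4 Absorbing Local Errors

Put $c_0=b/(48k\,3^k)$.

**Lemma 3.** *Let $1/t$ be an integer and $\rho\ge t$. Let $\pi,\pi',\beta,\beta'$ be finite measures on $\Omega$ with $\mathcal W_\infty(\beta,\beta')\le\rho$. Assume that every $I\in\mathcal G(t)$ satisfies*
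$$
\pi'(I)-\pi(I)=\beta'(I)-\beta(I),\qquad \pi(I)\ge\tfrac b2t^k,\qquad \beta(I),\beta'(I)\le c_0t^{k+1}/\rho .
$$
*Then $\mathcal W_\infty(\pi,\pi')\le2t$.*

*Proof.* Put $N=\lceil\rho/t\rceil\le2\rho/t$ and $\omega=c_0t^{k+1}/\rho$. Group the cells into blocks of side $N$, truncated at the boundary. Split a coupling of $\beta$ and $\beta'$ according to the block of its starting point. This writes $\beta'-\beta$, as a function on cells, as a sum of functions $q$. Each $q$ has total sum zero, satisfies $|q|\le\omega$, and is supported in the box formed by one block and its neighbors. These boxes have side at most $3N$, and each cell lies in at most $3^k$ of them.

Within one box, let $A_i$ denote averaging over the first $i$ coordinates. Then $q=\sum_{i=1}^k(A_{i-1}q-A_iq)$. The $i$-th term is bounded by $2\omega$ and sums to zero along every line in direction $i$. Its partial sums define a flow between adjacent cells, of size at most $6N\omega$ per edge, whose net inflow is that term.

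Add all these flows. The net inflow at $I$ is $\pi'(I)-\pi(I)$, and the total outflow from $I$ is at most
$$
2k\cdot3^k\cdot6N\omega\le\tfrac b2t^k\le\pi(I).
$$
Each cell can therefore supply its outflow from its own mass. This gives a coupling of $\pi$ and $\pi'$ supported on pairs of equal or adjacent cells. $\square$

## B.5 One Refinement Step

Define
$$
\delta_n=(n!)^{-6},\qquad r_n=n^{8k+16}\delta_n,\qquad w_n=(n^{-30}\delta_n)^k,\qquad\theta_*=c_0/(4\cdot5^k).
$$

**Definition 4.** A Lipschitz map $F:X\to\Omega$ is *$(n,\theta)$-admissible* if there are a Borel set $D$ and finitely many disjoint Borel sets $G_i$ such that:

- (A1) $\mathcal W_\infty(F_\sharp\mu,\nu)\le2\delta_n$;
- (A2) $F$ is constant on each $G_i$, and every ball of radius $r_n$ lies in $D$ or in one $G_i$;
- (A3) $\mu(D\cap F^{-1}I)\le\theta\delta_n^k$ for all $I\in\mathcal G(\delta_n)$.

The set $D$ may overlap the sets $G_i$.

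**Lemma 4.** *There are $n_1$ and $C_1$ such that the following holds. Let $n\ge n_1$, $\theta\le\theta_*$ and $S(w_n)\ge\phi(w_n)$. If $F$ is $(n,\theta)$-admissible, then some $(n+1,\theta+C_1n^{-2})$-admissible map $F'$ satisfies*
$$
\|F'-F\|_\infty\le6n^2\delta_n,\qquad\operatorname{Lip}(F')\le\operatorname{Lip}(F)+10n^{-2}.
$$

*Proof.* Write $\delta,r,w$ for $\delta_n,r_n,w_n$, and $\delta',r'$ for $\delta_{n+1},r_{n+1}$. Put
$$
a=n^2\delta,\qquad \tau=n^4\delta .
$$
The grids $\mathcal G(a),\mathcal G(\delta),\mathcal G(\delta')$ are nested. For large $n$,
$$
a\le n^{-2},\qquad a/\delta'\le2n^8,\qquad\tau/r=n^{-8k-12},\qquad\tau\le r'\le2n^{-6}r .
$$

We make three successive random choices. Each must satisfy $\exp(O(n\log n))$ inequalities, indexed by cells or pairs of cells. Since $w=n^{-30k}\delta^k\le Cn^{-24k}\delta'^k$, inequality (3) bounds each failure probability below by $2e^{-cn^4}$. A suitable choice therefore exists for large $n$, and we fix it before making the next.

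*Step 1: carving.* The number $M$ of Lemma 1 is $O(n\log n)$, so $25M\le n^2$ for large $n$. Also $\log(1/w)\ge n$. Hence
$$
S(w)/(25M)\ge n^{p-32}\delta=r .
$$
Intersect the members of the cover from Lemma 1 with $D$ and with the sets $G_i$. By (A2), the resulting sets $P_j$ satisfy the hypotheses of Lemma 2 with $\kappa=2(M+1)\le n^2$. Each $P_j$ lies in $D$ or in one $G_i$.

By (A1), $\mu(F^{-1}I)\le5^kB\delta^k$ for $I\in\mathcal G(\delta)$. Using Lemma 2 and (3), choose the $v_j$ so that, for all these cells,
$$
\mu(\Sigma(\tau)\cap F^{-1}I)\le Cn^{-8k-10}\delta^k,\qquad\mu(\Sigma(3r')\cap F^{-1}I)\le Cn^{-4}\delta^k. \tag{4}
$$

Call $V_j=\{v_j\ge\tau\}$ a *core*, and call $V_j\cap\{v_j<\tau+2r'\}$ its *collar*. The cores partition $X\setminus\Sigma(\tau)$, and the collars lie in $\Sigma(3r')$. A core is *steered* if $P_j$ lies in some $G_i$ and its collar has mass less than $n^{-2}\mu(V_j)$. In that case let $z_j$ be the value of $F$ on $P_j$. All other cores are *scattered*, and $U$ denotes their union.

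If a scattered core is not contained in $D$, then $F$ is constant on it and its mass is at most $n^2$ times that of its collar. So (A3) and (4) give
$$
\mu(U\cap F^{-1}I)\le(\theta+Cn^{-2})\delta^k,\qquad I\in\mathcal G(\delta). \tag{5}
$$

Now let $\tilde F:X\to\Omega$ be any Borel map with $\|\tilde F-F\|_\infty\le6a$. Summing the first bound in (4) over $Cn^{2k}$ cells gives
$$
\mu(\Sigma(\tau)\cap\tilde F^{-1}I')\le Cn^{-8k-10}a^k\le Cn^{-10}\delta'^k,\qquad I'\in\mathcal G(\delta'). \tag{6}
$$

*Step 2: scattering.* For each scattered core, draw $\xi_j$ independently and uniformly from $\Omega$. Let $\gamma$ be the image of $\mu|_U$ under the map equal to $(1-a)F+a\xi_j$ on $V_j$. The mean measure of $\gamma$ has density
$$
z\mapsto a^{-k}\mu\{x\in U:\ (1-a)F(x)\in z-a\Omega\}.
$$
A cube of side $a/(1-a)$ meets at most $(n^2/(1-a)+2)^k$ cells of $\mathcal G(\delta)$. By (5), this density is at most $\theta+Cn^{-2}$.

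Each $\gamma(I')$ is a sum of independent terms in $[0,w]$. Apply (3) with $y=\delta'^k$ and $z=n^{-2}\delta'^k$, and choose the $\xi_j$ so that
$$
\gamma(I')\le(\theta+Cn^{-2})\delta'^k,\qquad I'\in\mathcal G(\delta'). \tag{7}
$$

*Step 3: the part of $\nu$ left empty.* Put $\zeta=F_\sharp(\mu|_{\Sigma(\tau)})$. Let $\sigma$ be the measure that places mass $\mu(V_j)$ at $z_j$ for each steered core. By (6) and (7), $(\gamma+\zeta)(I')\le2\theta_*\delta'^k$ for large $n$.

Average $\gamma+\zeta$ over each cell of $\mathcal G(\delta')$, subtract the result from $\nu$, and call the difference $\pi$. Its density lies in $[b/2,B]$. We claim that
$$
\mathcal W_\infty(\sigma,\pi)\le4a. \tag{8}
$$

Step 2 moves points by at most $a$. So (A1) gives $\mathcal W_\infty(\sigma+\gamma+\zeta,\nu)\le a+2\delta\le2a$. Splitting a coupling, write $\nu=\pi'+\beta$ with
$$
\mathcal W_\infty(\sigma,\pi')\le2a,\qquad\mathcal W_\infty(\gamma+\zeta,\beta)\le2a .
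$$
Put $\beta'=\gamma+\zeta$. For $I\in\mathcal G(a)$ we have $\pi'(I)-\pi(I)=\beta'(I)-\beta(I)$ and $\beta'(I)\le2\theta_*a^k$. The mass $\beta(I)$ comes from at most $5^k$ cells, so $\beta(I)\le2\cdot5^k\theta_*a^k=c_0a^k/2$. Lemma 3 with $t=a$ and $\rho=2a$ gives $\mathcal W_\infty(\pi,\pi')\le2a$, which proves (8).

*Step 4: steering.* By (8), $\pi=\sum_{j\text{ steered}}\mu(V_j)\pi_j$, where $\pi_j$ is a probability measure supported within $4a$ of $z_j$. Draw $z_j'\sim\pi_j$ independently. For $I\in\mathcal G(a)$ and $I'\in\mathcal G(\delta')$, put
$$
\Delta(I,I')=\sum_{j\text{ steered},\ z_j\in I}\mu(V_j)\big(\mathbb 1\{z_j'\in I'\}-\pi_j(I')\big).
$$
Apply (3) with $y=B\delta'^k$, and choose the $z_j'$ so that $|\Delta(I,I')|\le n^{-10}\delta'^k$ for all pairs.

For every pair, place the positive part of $\Delta(I,I')$ at the center of $I'$, and call the sum of these point masses $\Delta^+$. Define $\Delta^-$ in the same way from the negative parts. For fixed $I$, the numbers $\Delta(I,I')$ sum to zero, and they vanish unless $I'$ comes within $4a$ of $I$. Consequently,
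$$
\mathcal W_\infty(\Delta^+,\Delta^-)\le11a,\qquad\Delta^\pm(I')\le Cn^{-10}\delta'^k. \tag{9}
$$

*Step 5: the new map.* Put $\chi_j=\min\{1,\max(v_j,0)/\tau\}$ and
$$
F'=(1-a)F+\sum_j\chi_jy_j,\qquad
y_j=\begin{cases}a\xi_j,&V_j\text{ scattered},\\ z_j'-(1-a)z_j,&V_j\text{ steered}.\end{cases}
$$
At most one $\chi_j$ is nonzero at each point. Where a steered $\chi_j$ is nonzero, $F'=(1-\chi_j)(1-a)z_j+\chi_jz_j'$. Elsewhere $F'\in(1-a)\Omega+a\Omega$. Thus $F'$ takes values in $\Omega$.

Since $\|y_j\|_\infty\le5a$, we have $\|F'-F\|_\infty\le6a$. At most two terms of the sum contribute to a difference between two points, so
$$
\operatorname{Lip}(F')\le\operatorname{Lip}(F)+10a/\tau=\operatorname{Lip}(F)+10n^{-2}.
$$

To check (A1), let $\sigma'$ place mass $\mu(V_j)$ at $z_j'$ for each steered core, and put $\zeta'=F'_\sharp(\mu|_{\Sigma(\tau)})$. Then $F'_\sharp\mu=\sigma'+\gamma+\zeta'$. On each $I'\in\mathcal G(\delta')$,
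$$
F'_\sharp\mu(I')-\nu(I')=(\Delta^++\zeta')(I')-(\Delta^-+\zeta)(I').
$$
By (6) and (9), the two measures on the right give each cell mass at most $Cn^{-10}\delta'^k$. They are within $11a$ in $\mathcal W_\infty$, because $\mathcal W_\infty(\zeta,\zeta')\le6a$. Since $\delta'/a\ge n^{-8}/2$, Lemma 3 applies for large $n$ with $t=\delta'$ and $\rho=11a$. It gives $\mathcal W_\infty(F'_\sharp\mu,\nu)\le2\delta'$.

To check (A2), take the steered cores as the new sets $G_i$, and put
$$
D'=X\setminus\bigcup_{j\text{ steered}}\{v_j\ge\tau+2r'\}.
$$
The map $F'$ equals $z_j'$ on a steered core $V_j$. If $v_j(x)\ge\tau+r'$ for some steered $j$, the ball of radius $r'$ about $x$ lies in $V_j$. Otherwise it lies in $D'$.

Finally, $D'$ consists of $U$, $\Sigma(\tau)$ and the collars of the steered cores. Hence
$$
F'_\sharp(\mu|_{D'})\le\gamma+\zeta'+n^{-2}\sigma'.
$$
The new (A1) gives $\sigma'(I')\le5^kB\delta'^k$. Together with (6) and (7), this proves (A3) with $\theta+C_1n^{-2}$. $\square$

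## B.6 Proof of Theorem 1(a)

Fix $n_0\ge n_1$ with $C_1\sum_{n\ge n_0}n^{-2}\le\theta_*/2$. Write $\delta=\delta_{n_0}$ and $r=r_{n_0}$, and put
$$
w_*=\tfrac12\min\{\theta_*\delta^k,\ c_0\delta^{k+1}\}.
$$
We treat exact matching as the case $u_0=0$. If $u_0>\min(w_*,w_{n_0})$, then $\phi(u_0)$ is bounded below and a constant map suffices. Assume otherwise.

*The first map.* Multiply the metric by a large constant $\Lambda=\Lambda(k,b,B)\ge1$. This multiplies $S$ by $\Lambda$, so the hypothesis persists. It changes the final Lipschitz constant only by the factor $\Lambda$.

Apply Lemmas 1 and 2 with $w=w_*$. The radius supplied by Lemma 1 is at least $\Lambda\phi(w_*)/(25M)$. For large $\Lambda$ we therefore have $\mathbb E\,\mu(\Sigma(3r))\le w_*$. Fix an outcome with $\mu(\Sigma(3r))\le w_*$, and put $D=\Sigma(3r)$ and $G_j=\{v_j\ge r\}$.

Starting from $0$, lay out consecutive half-open intervals of lengths $\mu(G_j)$. Do the same with the lengths $\nu(I)$, $I\in\mathcal G(\delta)$. Let $z_j$ be the center of the cell whose interval contains the left endpoint of the $j$-th interval, and choose it arbitrarily if $\mu(G_j)=0$. Define
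$$
F_{n_0}=\sum_j\min\{1,\max(v_j,0)/r\}\,z_j .
$$
This map takes values in $\Omega$ and is $(2/r)$-Lipschitz.

Each $G_j$ has mass at most $w_*$, and so does the complement of their union. Hence
$$
|(F_{n_0})_\sharp\mu(I)-\nu(I)|\le2w_*\le c_0\delta^{k+1},\qquad I\in\mathcal G(\delta).
$$
Apply Lemma 3 with $t=\delta$ and $\rho=1$ to the positive and negative parts of these differences. This gives (A1).

A ball of radius $r$ lies in $G_j$ if $v_j\ge2r$ at its center, and it lies in $D$ if there is no such $j$. This gives (A2). The bound $\mu(D)\le w_*$ gives (A3) with $\theta=\theta_*/2$.

*Iteration.* Apply Lemma 4 for $n=n_0,n_0+1,\dots$ as long as $w_n\ge u_0$. The parameter $\theta$ stays at most $\theta_*$. The Lipschitz constants of the resulting maps $F_n$ stay at most $2/r+10\sum_nn^{-2}$.

If $u_0=0$, the process never stops. Since $\sum_nn^2\delta_n<\infty$, the maps converge uniformly to a map $f$ with the same Lipschitz bound. By (A1), $f_\sharp\mu=\nu$.

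If $u_0>0$, stop at the first $n$ with $w_n<u_0$. Then $n-1\le\log(1/w_{n-1})\le\log(1/u_0)$, and so
$$
\mathcal W_\infty((F_n)_\sharp\mu,\nu)\le2\delta_n=2n^{30}w_n^{1/k}\le2\phi(u_0).\qquad\square
$$

# C Population Theorem

*Proof of Theorem 2.* (a) Use the metric $\varrho_{L,\varepsilon}$. The sets $\mathcal X_i$ are separated and cover $\mathcal X$, so they are compact. The profile $S_i$ of the conditional law on $\mathcal X_i$ satisfies
$$
S_i(u)\ge S_{L,\varepsilon}(\alpha_iu)\ge\phi(\alpha_iu)\ge\alpha_i^{1/k}\phi(u).
$$
After rescaling, Theorem 1 gives a $C$-Lipschitz map from $\mathcal X_i$ that pushes this law to $\nu_i$. The domains are at mutual distance at least one, and the values lie on a fixed sphere. These maps therefore combine into a $C$-Lipschitz map for $\varrho_{L,\varepsilon}$, which is a $(CL,C\varepsilon)$-stable encoder with law $\mathbb P_{\mathcal R}$.

For the extension, compose with stereographic projection from a point of the sphere outside $\operatorname{supp}\mathbb P_{\mathcal R}$. Extend by Kirszbraun's theorem, and project back. The projection is Lipschitz on the support, and its inverse is Lipschitz on $\mathbb R^k$.

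(b) The encoder is 1-Lipschitz for $\varrho_{L,\varepsilon}$. By continuity, it maps $\mathcal X$ into $\operatorname{supp}\mathbb P_{\mathcal R}$. The preimages of the caps have masses $\alpha_i$, and their mutual distances are at least the smallest gap between caps.

The proof of Theorem 1(b) uses only that balls of radius $t$ have reference mass $\lesssim t^k$. It therefore gives $S_{L,\varepsilon}(u)\ge cu^{1/k}$. Both claims now follow from $\varrho_{CL,C\varepsilon}=C\varrho_{L,\varepsilon}$. $\square$

# D Proof of Theorem 3

## D.1 The Upper Bound

Let $\mu$ have a bounded density on $[0,1]^d$, and let $uQ\le\mu$. The features $Lx_i$ with $i\le m$ are $(L,0)$-stable. By the argument for (2), one of them has standard deviation $\gtrsim Lu^{1/m}$ under $Q$.

For $\varepsilon>0$, consider also the features $\frac\varepsilon2\cos(\omega x_i+\vartheta)$, with $i\le d$ and $0\le\omega\le L/\varepsilon$. They are $(L,\varepsilon)$-stable. Let $x,x'$ be independent with law $Q$, and put $Y_i=L|x_i-x_i'|/\varepsilon$. Averaged over uniform $\omega$ and $\vartheta\in[0,2\pi]$, the variance is
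$$
\frac{\varepsilon^2}8\,\mathbb E\Big(1-\frac{\sin Y_i}{Y_i}\Big)\gtrsim\mathbb E\min\{\varepsilon^2,L^2|x_i-x_i'|^2\}.
$$
With probability at least $1/2$, some $|x_i-x_i'|$ exceeds $cu^{1/d}$. So the profile of $\mu$ for $\varrho_{L,\varepsilon}$ satisfies
$$
S(u)\gtrsim\max\big\{Lu^{1/m},\ \min(\varepsilon,Lu^{1/d})\big\}. \tag{10}
$$

If $k<m$, take $\varepsilon=u_0=0$. Then (10) gives $S\ge\phi$ for large $L$. If $k>m$, put $\ell=\log L$ and
$$
u_1=(\ell^{p+1}/L)^{\frac{mk}{k-m}},\qquad\varepsilon=\ell\,\phi(u_1),\qquad
u_0=\begin{cases}0,&k<d,\\ u_1^2,&k=d,\\ (\ell^{p+1}/L)^{\frac{dk}{k-d}},&k>d.\end{cases}
$$
For large $L$ we have:

- $Lu^{1/m}\gtrsim\ell\phi(u)$ when $u\ge u_1$;
- $\varepsilon\ge\ell\phi(u)$ when $u\le u_1$, because $\phi$ increases near zero;
- $Lu^{1/d}\gtrsim\ell\phi(u)$ when $u\ge u_0$.

Thus $S(u)\ge\phi(u)$ for $u\ge u_0$. By Theorem 1, some $(CL,C\varepsilon)$-stable map sends $\mu$ to within $C\phi(u_0)$ of any given $\nu_i$. Moreover, $\varepsilon^2+\phi(u_0)\lesssim\Psi(L)\ell^C$. When $K'=1$, take $\mu=\mathbb P_{\mathcal A}$.

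When $K'\ge2$, divide the cube along the first content coordinate into slabs of masses $\alpha_i$. Remove a layer of width $1/L$ at each interface, and apply the construction to the conditional law on each remaining slab. The combined map is $CL$-Lipschitz, and it extends to the cube as in Section C. The removed layers have mass $\lesssim1/L$. Two views lie in the same slab or in the same layer. Each term of the loss therefore increases by at most $C/L$.

Replacing $L$ by $L/C$ proves the upper bound.

## D.2 The Lower Bound

Let $f$ be $L$-Lipschitz and put $W=\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R})$.

Suppose $k>m$. The map $h(\mathbf c)=\mathbb E_{\mathbf s}f(\mathbf c,\mathbf s)$ is $L$-Lipschitz, and $\mathcal L_{\rm align}(f)=2\mathbb E\|f-h\|_2^2$. For $t\le1$, its image $\Gamma$ is covered by $C(L/t)^m$ balls of radius $t$. The $2t$-neighborhood of $\Gamma$ thus has reference mass at most $CL^mt^{k-m}$. This is at most $1/2$ for $t=cL^{-m/(k-m)}$. Testing $W$ against the 1-Lipschitz function $\operatorname{dist}(\cdot,\Gamma)$ gives
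$$
W+\sqrt{\mathcal L_{\rm align}(f)}\ge t .
$$
Hence $\mathcal L(f)\gtrsim t^2$, and $\mathcal L(f)\ge\lambda t$ if $f$ is exactly invariant.

If $k>d$, the same argument applied to the image of $f$ gives $W\gtrsim L^{-d/(k-d)}$.

Suppose $K'\ge2$. Fix a Lipschitz function $\psi:\mathbb R^{d^*}\to[0,1]$ equal to $0$ on the first cap and to $1$ on the others. Let $E=\{1/3<\psi\circ f<2/3\}$. Testing against $\min(\psi,1-\psi)$ gives $\mathbb P_{\mathcal A}(E)\lesssim W$.

Let $g$ be $3\psi\circ f-1$ clipped to $[0,1]$. Both $g$ and $g^2$ are fixed Lipschitz functions of $f$, so $\operatorname{Var}(g)\ge\alpha_1(1-\alpha_1)-CW$. The gradient of $g$ vanishes almost everywhere outside $E$. The $L^1$ Poincaré inequality on the cube and the density bounds give
$$
\operatorname{Var}(g)\lesssim\mathbb E\|\nabla g\|_2\lesssim L\,\mathbb P_{\mathcal A}(E)\lesssim LW .
$$
Thus $W\gtrsim1/L$. Combining the three bounds gives $\mathcal L(f)\gtrsim\Psi(L)$. $\square$
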